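# Conditional Lower Bounds for Searching Larger Swap Neighborhoods of Vertex Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Katzmann and Komusiewicz (2017) search the $k$-swap neighborhood of a vertex cover in $O(2^k(\Delta-1)^{k/2}kn)$ time on $n$-vertex graphs of maximum degree $\Delta$. We ask how far this bound can be lowered. First, we remove the factor $2^k$. Then, we show that a running time of $\Delta^{o(k)}n^{O(1)}$, with an effective $o(k)$, is possible if and only if FPT = W[1]. The lower bound holds for maximum degree three, for computing any $k$-optimal cover, and on graphs in which all $k$-optimal covers are minimum. Assuming FPT ≠ W[1], we also identify $\log n/\log\Delta$ as the order of the largest radius that can be handled in polynomial time. Finally, we consider the vertex cover number and the treewidth in place of $\Delta$. For these parameters, the known exponent $k/2$ cannot be lowered to $(1/2-\varepsilon)k$ unless $r$-uniform $q$-hypercliques can be detected in $O(N^{(1-\varepsilon)q})$ time for every $r$ and all large $q$.

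## Introduction

MINIMUM VERTEX COVER asks for a smallest vertex set that meets every edge of a graph. A hill-climbing algorithm for this problem repeatedly solves the following task, where $\oplus$ denotes symmetric difference.

> **LS-VERTEX COVER**
> **Input:** A graph $G=(V,E)$, a vertex cover $C$, and a radius $k$.
> **Task:** Find a set $S$ of at most $k$ vertices such that $C\oplus S$ is a smaller vertex cover, or report that none exists.

If no such set exists, then $C$ is *$k$-optimal*. The problem is W[1]-hard with respect to $k$, but fixed-parameter tractable for bounded degree (Fellows et al. 2012). Katzmann and Komusiewicz (2017) solve it in $O(2^k(\Delta-1)^{k/2}kn)$ time. In their experiments, radius 21 usually sufficed to reach a minimum cover. They also point to *permissive* local search (Gaspers et al. 2012), which may return any smaller cover, as a possibly easier alternative.

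The closest subsequent work is by Komusiewicz and Morawietz (2026). They achieve $w^{(k+3)/2}k^{O(1)}n$ time given a tree decomposition of width $w$. They also exclude exponents $(\omega/6-\varepsilon)k$ for $\Delta$ and for the vertex cover number, assuming that finding a $q$-clique among $N$ vertices needs $N^{\omega q/3-o(q)}$ time. Here $\omega$ is the matrix multiplication exponent. Their reduction produces vertices of linear degree, so it says nothing about bounded-degree graphs.

For bounded degree, setting $k=n$ excludes $2^{o(k)}n^{O(1)}$ time under the Exponential Time Hypothesis. Refutations of this hypothesis and of the clique assumption were, however, announced in 2026 (see Molter 2026; Bringmann and Gorbachev 2026).

Here, we prove lower bounds that use neither assumption. Call the smallest $k$ for which every $k$-optimal cover of $G$ is minimum the *sufficient radius* $\rho(G)$. Hill-climbing with this radius succeeds from every initial cover. We encode the search for a $q$-clique in graphs of any prescribed maximum degree $\Delta\ge3$ with sufficient radius $O(q^2\lceil\log_\Delta N\rceil)$.

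Consequently, unless FPT = W[1], no algorithm finds minimum covers of subcubic graphs with $\rho(G)\le k$ in $2^{o(k)}n^{O(1)}$ time. This includes permissive local search, and the assumption is necessary as well as sufficient (Theorem 8). Under the same assumption, polynomial time ends at radius $\Theta(\log n/\log\Delta)$ throughout the range $3\le\Delta\le n$ (Theorem 9). The factor $2^k$, in contrast, can be removed unconditionally (Theorem 2).

Deriving exponential lower bounds from FPT ≠ W[1] by writing vertex names in binary is an idea of Cai and Juedes (2003). Molter (2026) and Kundu et al. (2026) recently obtained such bounds for other problems. Our contribution is an encoding that has bounded degree and controls all local optima.

Our second lower bound determines the constant in the exponent for the vertex cover number and the treewidth. It matches the algorithm of Komusiewicz and Morawietz, provided that hyperclique detection admits no saving in the exponent that is independent of the uniformity (Theorem 12).

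**Preliminaries.** Throughout, $\Delta\ge3$ bounds the maximum degree, and a graph is *subcubic* if all degrees are at most three. We write $[d]=\{1,\dots,d\}$, and $\alpha(G)$ for the independence number. An independent set is $k$-optimal if its complement is.

Given $C$, its vertices are *black* and all others are *white*. A set $S$ is an *improving swap* if $C\oplus S$ is a smaller vertex cover. Equivalently, the black part $B$ of $S$ is independent, the white part $W$ contains all white neighbors of $B$, and $|B|>|W|$. Some connected component of an improving swap is itself improving.

Algorithms are deterministic. The statement FPT = W[1] means that $q$-cliques can be found in $f(q)N^{O(1)}$ time for a computable $f$. Accordingly, limits are *effective*: $h(k)=o(k)$ means that there is a computable $T$ with $h(k)\le k/j$ for all $k\ge T(j)$. Tending to infinity is understood in the same way.

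## On the Structure of Minimal Swaps

We begin with the part of the running time that can be saved. The search tree of Katzmann and Komusiewicz may add any number of black neighbors of a white vertex. The following property, known for minimal augmenting graphs (Lozin and Milanič 2008), shows that exactly one is enough.

**Lemma 1.** *Let $B\cup W$ be an inclusion-minimal improving swap and let $v\in B$. Then $G$ contains a perfect matching between $W$ and $B\setminus\{v\}$.*

*Proof.* A set $B'\subseteq B\setminus\{v\}$ with fewer than $|B'|$ white neighbors would form a smaller improving swap together with these neighbors. By Hall's theorem, $B\setminus\{v\}$ can thus be matched into $W$. The matching is perfect since $|W|<|B|$. □

Let $t=\lfloor(k-1)/2\rfloor$. For each black vertex $v$, we call EXTEND$(\{v\},N(v)\setminus C,N(v)\setminus C)$.

```
procedure Extend(B, W, P)
    if |W| > t then return
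    if P = ∅ then output B ∪ W and stop
    choose any p ∈ P
    for each b ∈ N(p) \ B that has no neighbor in B do
        X ← N(b) \ (C ∪ W)
        Extend(B ∪ {b}, W ∪ X, (P \ {p}) ∪ X)
```

**Theorem 2.** *For $k\ge2$, LS-VERTEX COVER can be solved in $O((\Delta-1)^{k/2}kn)$ time.*

*Proof.* In every call, $B$ is independent, $W=N(B)\setminus C$, and $|B|=1+|W\setminus P|$. Hence any output is an improving swap of size at most $2t+1\le k$.

Conversely, let $S$ be a minimal improving swap of size at most $k$, let $v\in S$ be black, and let $\mu$ be the matching of Lemma 1. Start at $v$ and always choose $b=\mu(p)$. This maintains $B=\{v\}\cup\mu(W\setminus P)$ and $B\cup W\subseteq S$. So the choice is always available and $|W|\le t$, and this branch ends with an output.

The recursion has depth at most $t$. Each call has at most $\Delta-1$ children, since $p$ has a neighbor in $B$. In $O(\Delta n)$ time, we first sort the adjacency lists and split them by color. A candidate $b$ then takes $O(k\log\Delta)$ time, as at most $t+1$ of its white neighbors need to be read. The total is $O((\Delta-1)^tkn\log\Delta+\Delta n)$, which is within the claimed bound. □

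## Hard Graphs with a Small Sufficient Radius

Let $H$ be a graph with $N$ vertices and at least one edge, and let $2\le q\le N$. We first express the existence of a $q$-clique in $H$ as a path problem with forbidden pairs, a type of problem studied by Gabow, Maheshwari, and Osterweil (1976).

Fix $d\ge2$, let $\ell=\lceil\log_dN\rceil$, and name the vertices of $H$ by distinct words in $[d]^\ell$. Consider the words $uv$ with $\{u,v\}\in E(H)$, in both orders. Their *trie* has a node for each prefix and an edge between prefixes $x$ and $xa$ for $a\in[d]$.

For each pair $i<j$ in $[q]$, we form a *block* from two copies of this trie. The copy $T_{ij}$ is directed away from its root, and the copy $T_{ji}$ towards its root. Each leaf $uv$ of $T_{ij}$ is identified with the leaf $vu$ of $T_{ji}$. We join the blocks in series, identifying the last node of each block with the first node of the next.

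The result is an acyclic digraph $D$ with source $s$ and sink $s'$. All other nodes are called *inner*. All in- and out-degrees are at most $d$. Every directed path is contained in an $s$–$s'$ path, and these have $\lambda:=4\ell\binom q2$ arcs.

For each $i$, list the tries $T_{ij}$, $j\ne i$, by increasing $j$. Whenever $T$ and $T'$ are consecutive in such a list, $|x|<\ell$, and $a\ne b$, we declare a *conflict* between the arc joining $x$ and $xa$ in $T$ and the arc joining $x$ and $xb$ in $T'$. Each arc has at most $2(d-1)$ conflicts.

**Lemma 3.** *$D$ has a conflict-free $s$–$s'$ path if and only if $H$ has a $q$-clique.*

*Proof.* An $s$–$s'$ path corresponds to a choice of adjacent vertices $u_{ij},u_{ji}$ for each pair $i<j$. In each trie $T_{ij}$ with $i\ne j$, the $\ell$ arcs of the path nearest to the root spell $u_{ij}$, read from the root.

Consider consecutive tries $T_{ij}$ and $T_{ij'}$. If $u_{ij}=u_{ij'}$, the path has no conflict between them. Otherwise, it has a conflict directly after the longest common prefix of these words. So the path is conflict-free exactly if $u_{ij}$ depends only on $i$. Such choices are the sequences of $q$ pairwise adjacent vertices. □

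Next, we adapt the textbook reduction from reachability to matching. The graph $G_D$ has a vertex for each arc and each inner node of $D$. An inner node is adjacent to its incident arcs. Two arcs are adjacent if they have the same head, have the same tail, or are in conflict. Then $G_D$ has maximum degree at most $4d$ and at most $4q^2\ell N^2$ vertices. The inner nodes form an independent set $I_0$.

**Lemma 4.** *The set $I_0$ is a maximum independent set of $G_D$ if and only if $H$ has no $q$-clique. Moreover, $\rho(G_D)\le6\lambda$.*

*Proof.* Let $I$ be an inclusion-maximal independent set. Its arcs have distinct heads and distinct tails, so they form node-disjoint, conflict-free directed paths. By maximality, the nodes in $I$ are exactly the inner nodes outside these paths.

For such a path $P$, let $e(P)$ be the number of its endpoints in $\{s,s'\}$. If $P$ has $a$ arcs, then it contains $a+1-e(P)$ inner nodes of $D$. Therefore
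$$|I|=|I_0|+\sum_P\bigl(e(P)-1\bigr),\qquad \sum_Pe(P)\le2 .$$
Each path contributes at most $2\lambda$ vertices to $I\oplus I_0$.

It follows that $|I|\le|I_0|+1$, and that equality requires a conflict-free $s$–$s'$ path. Conversely, exchanging the inner nodes of such a path for its arcs turns $I_0$ into an independent set of size $|I_0|+1$. With Lemma 3, this proves the first claim. It also shows that in either case some maximum independent set $I^*$ satisfies $|I^*\oplus I_0|\le2\lambda$.

Now let $I$ be $6\lambda$-optimal, and hence maximal. No path $P$ has $e(P)=0$, since exchanging its arcs for its nodes would enlarge $I$ by a swap of size at most $2\lambda$. So there are at most two paths, and $|I\oplus I_0|\le4\lambda$. Thus $|I\oplus I^*|\le6\lambda$, which forces $|I|=|I^*|$. □

To reach degree three, we use the standard splitting of vertices into paths and check that it preserves the sufficient radius up to a constant factor.

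Let $G$ have $n$ vertices and maximum degree at most 8. Replace each vertex $v$ by a path $P_v$ on 15 vertices, and call its eight vertices in odd positions *ports*. Attach the edges at $v$ to distinct ports. The resulting graph $G'$ is subcubic.

For an independent set $I$ of $G$, let $\hat I$ contain the ports of $P_v$ for $v\in I$, and the seven other vertices of $P_v$ for $v\notin I$. This set is independent and has size $7n+|I|$.

**Lemma 5.** *We have $\alpha(G')=7n+\alpha(G)$ and $\rho(G')\le135\,\rho(G)$.*

*Proof.* Let $J$ be independent in $G'$, and let $I=\{v:|J\cap P_v|=8\}$. For $v\in I$, the set $J$ contains all ports of $P_v$. Hence $I$ is independent and $|J|\le7n+|I|$, which gives the first claim.

Suppose that $J$ is not maximum. If $|J\cap P_v|\le6$ for some $v$, we replace $J\cap P_v$ by the seven non-ports. This enlarges $J$ by a swap of size at most 15.

Otherwise, $|J|=7n+|I|$, so $I$ is not maximum. Choose a larger independent set $I'$ such that $S=I\oplus I'$ has size at most $\rho(G)$. Let $J'$ agree with $\widehat{I'}$ on the paths $P_v$ with $v$ in the closed neighborhood $N[S]$, and with $J$ elsewhere. Then $|J'|=7n+|I'|>|J|$ and $|J\oplus J'|\le15\cdot9\,\rho(G)$.

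An edge inside $J'$ would have to join a port of some $v\in N[S]$ to a port of some $u\notin N[S]$. Then $v\notin S$ and $v\in I'$, so $v\in I$. Both ports would therefore lie in $J$, which is impossible. So $J'$ is independent. □

Combining the lemmas gives our main construction.

**Theorem 6.** *Let $c_0=10^4$. Given $H$, $q$, and $\Delta\ge3$, one can compute in polynomial time a graph $G$, a vertex cover $C$, and an integer $k$ such that*

1. *$G$ has maximum degree at most $\Delta$ and at most $c_0q^2N^3$ vertices,*
2. *$\rho(G)\le k\le c_0q^2\lceil\log_\Delta N\rceil$, and*
3. *$C$ is minimum if and only if $H$ has no $q$-clique.*

*Proof.* Note that $6\lambda\le12q^2\ell$ and $\ell\le N$. If $\Delta\ge64$, choose $d=\lfloor\Delta/4\rfloor\ge\sqrt\Delta$, so that $\ell\le2\lceil\log_\Delta N\rceil$. Output $G_D$, the complement of $I_0$, and $k=6\lambda$.

If $\Delta<64$, choose $d=2$, so that $\ell\le6\lceil\log_\Delta N\rceil$. Output the subcubic graph $G_D'$, the complement of $\hat I_0$, and $k=135\cdot6\lambda$. In both cases, the claims follow from Lemmas 4 and 5. □

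## Lower Bounds for Bounded Degree

Before applying Theorem 6, we show that the lower bound cannot rest on any assumption weaker than FPT ≠ W[1].

**Lemma 7.** *If FPT = W[1], then LS-VERTEX COVER can be solved in $\Delta^{o(k)}n^{O(1)}$ time.*

*Proof.* Fix $j\le k$. Let $\mathcal F$ consist of all subsets of vertex sets of walks with at most $\lceil2k/j\rceil$ vertices. Then $|\mathcal F|\le4n(2\Delta)^{2k/j}$. Every connected set of size at most $k$ is a disjoint union of $j$ possibly empty members of $\mathcal F$: walk around a spanning tree and cut the walk into pieces.

We thus look for $S_1,\dots,S_j\in\mathcal F$, with black parts $B_i$ and white parts $W_i$, whose disjoint union is an improving swap. We try all values for $|B_i|$, for $|W_i|$, and for the number $e_{ii'}$ of edges between $B_i$ and $W_{i'}$, subject to $\sum|B_i|>\sum|W_i|$ and $\sum|S_i|\le k$. There are $(k+1)^{O(j^2)}$ choices. For each choice, we require that

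- the sets $S_i$ are pairwise disjoint and realize the chosen values,
- no edge joins $B_i$ and $B_{i'}$, including the case $i=i'$, and
- exactly $\sum_{i'}e_{ii'}$ edges join $B_i$ to white vertices of $G$.

Given the first condition, the last says that all white neighbors of $B_i$ lie in the swap. Each requirement involves at most two of the sets. Satisfying them all is therefore a $j$-clique problem on a subset of $[j]\times\mathcal F$. The total time is
$$f(j)\,(k+1)^{O(j^2)}\bigl(n\Delta^{k/j}\bigr)^{O(1)}$$
for a computable $f$.

Take the largest $j\le k^{1/3}$ for which a fixed machine writes $f(1),\dots,f(j)$ in unary within $k$ steps, or $j=1$ if there is none. Then $f(j)=O(k)$, and $j$ tends to infinity effectively. This gives the claimed time. □

**Theorem 8.** *With effective $o(k)$, the following statements are equivalent.*

1. *FPT = W[1].*
2. *LS-VERTEX COVER can be solved in $\Delta^{o(k)}n^{O(1)}$ time.*
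3. *Given a subcubic graph and $k$, some $k$-optimal vertex cover can be computed in $2^{o(k)}n^{O(1)}$ time.*
4. *Given a subcubic graph $G$ and $k\ge\rho(G)$, a minimum vertex cover can be computed in $2^{o(k)}n^{O(1)}$ time.*

*Proof.* Lemma 7 shows that 1 implies 2. Hill-climbing makes at most $n$ improvements, so 2 implies 3. By the definition of $\rho$, 3 implies 4.

Assume 4, with running time $2^{h(k)}n^{O(1)}$ and $h(k)\le k/j$ for $k\ge T(j)$. Given $H$ and $q$, apply Theorem 6 with $\Delta=3$. For $j=2c_0q^2$, we have $k\le j\log_2N$.

If $k\ge T(j)$, then $2^{h(k)}\le N$. We compute a minimum cover in polynomial time and compare its size with $|C|$. If $k<T(j)$, we test whether $C$ is $k$-optimal in $2^{T(j)}N^{O(1)}$ time by Theorem 2. Either test decides whether $H$ has a $q$-clique, so FPT = W[1]. □

A permissive algorithm running in $2^{o(k)}n^{O(1)}$ time on subcubic graphs would also yield statement 3 by hill-climbing. The next theorem shows that the dependence on $\Delta$ is needed for every growth rate of the degree.

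**Theorem 9.** *Let $k(n)$ and $3\le\Delta(n)\le n$ be integer functions computable in $n^{O(1)}$ time, and let $\kappa(n)=k(n)\log\Delta(n)/\log n$. Consider computing a $k(n)$-optimal vertex cover in $n$-vertex graphs of maximum degree at most $\Delta(n)$. If $\kappa$ is bounded, this takes polynomial time. If $\kappa$ tends to infinity effectively, it is impossible in polynomial time unless FPT = W[1].*

*Proof.* The first claim follows by hill-climbing with Theorem 2, or with the algorithm of Katzmann and Komusiewicz.

For the second, let $H$ and $q$ be given, and set $n=N^4$ and $\Delta=\Delta(n)$. There is a computable $N_0(q)$ such that $N\ge N_0(q)$ implies $N\ge c_0q^2$ and $\kappa(n)\ge2c_0q^2$. We solve instances with $N<N_0(q)$ by brute force.

Otherwise, apply Theorem 6 and add isolated vertices until the graph has $n$ vertices. Since $\log_\Delta n\ge1$,
$$k(n)\ge2c_0q^2\log_\Delta n\ge c_0q^2\lceil\log_\Delta N\rceil\ge\rho(G).$$
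A $k(n)$-optimal cover contains no isolated vertex, so it is a minimum cover of $G$. Comparing its size with $|C|$ decides whether $H$ has a $q$-clique. □

## The Exponent for Graphs with Few Hubs

A few vertices of large degree make bounds in terms of $\Delta$ weak. Suppose instead that we are given a vertex cover $Z$ of size $\tau$, which may differ from $C$. It yields a tree decomposition of width at most $\tau$, so the algorithm of Komusiewicz and Morawietz (2026) takes $\tau^{(k+3)/2}n^{O(1)}$ time. We relate the exponent $k/2$ to the following problem.

> **$(q,r)$-HYPERCLIQUE**
> **Input:** Disjoint sets $V_1,\dots,V_q$ of size $N$, and hyperedges that each contain $r$ vertices from distinct sets.
> **Task:** Decide whether one vertex can be chosen from each set so that any $r$ chosen vertices form a hyperedge.

Brute force takes $O(N^q)$ time. Recent algorithms achieve $N^{(1-\varepsilon_r)q}$ with a saving $\varepsilon_r$ that depends on $r$ (Fischer 2026; Alman et al. 2026; Bringmann and Gorbachev 2026). To our knowledge, no saving independent of $r$ is known. Excluding one is a strong assumption: a randomized algorithm with such a saving would follow from refuting the Orthogonal Vectors conjecture (Abboud et al. 2018).

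We represent each hypergraph vertex by a word and each letter by a white vertex. The difficulty is that words share letters, so a swap might collect many hyperedges while paying for few white vertices. We prevent this with a list-recoverable code. Its rate must be close to one to preserve the exponent. Lin and Zheng (2026) use list recovery in a parameterized reduction for a different purpose, gap amplification.

The next lemma is a version of a result of Kopparty et al. (2018). We include a proof, based on the Wronskian argument of Guruswami and Kopparty (2016). The *letters* of a word $x\in\Sigma^L$ are the pairs $(j,x_j)$.

**Lemma 10.** *For all integers $q\ge1$ and $g\ge3$, there are $\sigma$ and $\Lambda$ with the following property. For every $L$ and every prime $p>\sigma L$, there is an explicit set of $|\Sigma|^{(1-2/g)L}$ codewords in $\Sigma^L$, where $\Sigma=\mathbb F_p^\sigma$, such that*

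1. *distinct codewords differ in more than $2L/g$ positions, and*
2. *every set $A$ of codewords with at most $2qL$ distinct letters in total has size at most $\Lambda$.*

*Proof.* Let $d=2qg$, $\sigma=gd$, $\Lambda=(qg)^d$, and $K=(1-2/g)\sigma L$. Encode each polynomial in $\mathbb F_p[X]$ of degree less than $K$ by its residues modulo $(X-j)^\sigma$ for $j\in[L]$. This map is linear. A nonzero polynomial has fewer than $K/\sigma$ zero residues, which proves the first claim.

For the second claim, suppose that $A$ contains $d+1$ affinely independent polynomials. Their differences span a $d$-dimensional space $U$. Let $u_j$ be the dimension of the subspace of $U$ divisible by $(X-j)^\sigma$.

Consider the Wronskian of a basis of $U$, that is, the determinant of its derivatives of orders $0,\dots,d-1$. It has degree at most $dK$, and a change of basis multiplies it by a nonzero constant. It is nonzero: for a monic basis with distinct degrees, its leading coefficient is the Vandermonde determinant of these degrees, which are less than $p$.

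Choosing a basis with $u_j$ members divisible by $(X-j)^\sigma$ shows that $(X-j)^{(\sigma-d)u_j}$ divides the Wronskian. Hence
$$\sum_ju_j\le\frac{dK}{\sigma-d}=dL\,\frac{1-2/g}{1-1/g}\le dL\Bigl(1-\frac1g\Bigr).$$
At position $j$, the residues of the $d+1$ polynomials span an affine space of dimension $d-u_j$, so they take at least $d-u_j+1$ values. Thus $A$ has at least $L+dL/g>2qL$ letters, a contradiction.

So the differences of members of $A$ span a space $U'$ of dimension less than $d$. Call a position *light* if $A$ has at most $qg$ letters there. At most $2L/g$ positions are not light. By the first claim, each nonzero member of $U'$ is therefore nonzero at some light position. We can thus greedily select fewer than $d$ light positions such that only the zero of $U'$ vanishes on all of them. These positions determine the members of $A$, so $|A|\le(qg)^d$. □

It is essential that $\Lambda$ does not depend on $L$. Fix $2\le r\le q$ and $g\ge3$, and set
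$$M=\binom qr,\qquad L=gM\Lambda^r,\qquad k=2(qL+M)+1 .$$
Given an instance of $(q,r)$-HYPERCLIQUE, choose the smallest prime $p>\sigma L$ that yields at least $N$ codewords. By Bertrand's postulate, $|\Sigma|^L=O(N^{g/(g-2)})$, where hidden constants may depend on $q$, $r$, and $g$.

Name the vertices of each $V_i$ by distinct codewords. The *type* of a hyperedge is the set of indices of the sets $V_i$ that it meets. We build $G$ as follows, and let $C$ be its set of black vertices.

- For each $i\in[q]$ and $j\in[L]$, there is a *group*. For each $a\in\Sigma$, it contains a white vertex $w_{i,j,a}$ and an adjacent black vertex $b_{i,j,a}$. The black vertices of a group form a clique.
- For each of the $M$ types $R$, there is a white vertex $u_R$. One black vertex $z$ is adjacent to all of these.
- For each hyperedge $e$ of type $R$, there is a black vertex $y_e$. It is adjacent to $u_R$ and to $w_{i,j,x_j}$ for all $i\in R$, $x\in e\cap V_i$, and $j\in[L]$.

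The white vertices are independent, so $C$ is a vertex cover. The vertices $y_e$ are independent and have degree at most $k$. The remaining vertices form a vertex cover $Z$ of size $O(|\Sigma|)$.

**Lemma 11.** *$C$ has an improving swap of size at most $k$ if and only if there is a hyperclique.*

*Proof.* Given a hyperclique, take $z$, all vertices $u_R$, and the $M$ vertices $y_e$ of its hyperedges. Also take $w_{i,j,x_j}$ and $b_{i,j,x_j}$ for each chosen $x\in V_i$ and each $j$. This is an improving swap of size $k$.

Conversely, let $B\cup W$ be an improving swap of size at most $k$. Then $|W|\le qL+M\le2qL$. Let $A_i$ be the set of vertices of $V_i$ that lie in a hyperedge $e$ with $y_e\in B$. Distinct letters of $A_i$ give distinct vertices of $W$, so $|A_i|\le\Lambda$ by Lemma 10. Hence $B$ contains at most $M\Lambda^r$ vertices $y_e$.

Each group contains at most one vertex of $B$, and at least as many vertices of $W$ as of $B$. If some $A_i$ has two elements, then more than $2L/g$ groups contain at least two vertices of $W$. In that case,
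$$|B|-|W|\le1+M\Lambda^r-2L/g\le0,$$
a contradiction. So $|A_i|\le1$ for all $i$.

It follows that $B$ contains at most one vertex $y_e$ of each type $R$, and any such vertex forces $u_R\in W$. Since the groups contribute no surplus, $|B|>|W|$ implies $z\in B$. Then all $M$ vertices $u_R$ lie in $W$, so $B$ must contain a vertex $y_e$ of every type. The elements of $A_1,\dots,A_q$ thus form a hyperclique. □

**Theorem 12.** *Let $0<\varepsilon<1/2$ and $c\ge1$. Suppose that LS-VERTEX COVER, given an additional vertex cover of size $\tau$, can be solved in $f(k)\,\tau^{(1/2-\varepsilon)k}n^c$ time for some function $f$. Then $(q,r)$-HYPERCLIQUE can be solved in $O(N^{(1-\varepsilon)q})$ time for every $r\ge2$ and every $q\ge2(cr+1)/\varepsilon$.*

*Proof.* Choose $g\ge3$ with $(1-2\varepsilon)g/(g-2)\le1-3\varepsilon/2$, and apply the construction. Since $L\ge g$, we have $|\Sigma|=O(N)$. So $G$ has size $O(N^r)$ and can be built in $O(N^{r+1})$ time.

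The radius $k$ does not depend on $N$ and is at most $2(q+1)L$. Therefore
$$|Z|^{(1/2-\varepsilon)k}=O\bigl(|\Sigma|^{(1-2\varepsilon)(q+1)L}\bigr)=O\bigl(N^{(1-3\varepsilon/2)(q+1)}\bigr).$$
By Lemma 11, the assumed algorithm decides the instance. The exponent of $N$ in the total running time is at most $(1-3\varepsilon/2)q+1+cr\le(1-\varepsilon)q$. □

Treewidth and $h$-index are both at most $\tau$, so Theorem 12 also holds for these parameters. For treewidth, it holds even when a decomposition of width at most $\tau$ is supplied and the running time is measured in that width.

## Conclusion

The factor $2^k$ in the bound of Katzmann and Komusiewicz is avoidable, whereas an effectively sublinear exponent of $\Delta$ is possible only if FPT = W[1]. Theorem 8 also bears on their question about trading initial covers against radius. Unless FPT = W[1], no polynomial-time choice of initial covers lets hill-climbing with an efficiently computable radius $o(k)$ solve all subcubic graphs with $\rho(G)\le k$.

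Several questions remain. We have not determined the best base for fixed $\Delta$. In particular, Theorem 8 does not exclude running times $2^{\varepsilon k}n^{c(\varepsilon)}$ in which $c(\varepsilon)$ grows as $\varepsilon$ decreases.

Finally, Theorem 12 concerns strict search and does not apply to the parameter $\Delta$. It would be interesting to know whether permissive search also needs the exponent $k/2$ for treewidth.
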